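# How Much Dependence Does Importance Sampling Need? Two Thresholds for Rare Delays in Flow Lines

Claude

*Autonomous unpublished manuscript*

We ask how far the product-form restriction of the cross-entropy method must be relaxed before importance sampling becomes efficient. The test problem is the probability that $n$ jobs need at least $xn$ time units to pass through $n$ stations in series. Service times are i.i.d., and $x$ is less than twice their largest possible value. Each service time may be sampled conditionally on any $k$ earlier ones.

For every service-time distribution, the variance has a threshold at $k$ of order $(\log n)^2$. Below that order, no such sampler improves the exponential rate of crude Monte Carlo. Above it, independent blocks of $k$ variables give subexponential relative variance. For mixtures of $M=e^{o(n)}$ such samplers, the threshold is $\log^2[n/(1+\log M)]$. For mean-one exponential service times, $x>4$ and no mixing, the cross entropy has its threshold at the smaller order $(\log n)^{3/2}$.

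*Key words:* cross entropy; importance sampling; rare events; flow lines; lower bounds

---

## 1. Introduction

Importance sampling (IS) estimates the probability of a rare event by simulating under a different distribution and correcting with the likelihood ratio. The ideal distribution is the original one conditioned on the event. In practice one settles for a member of a simpler class, chosen to minimize either the variance or the cross entropy (CE) relative to the ideal.

Homem-de-Mello (2007) takes the class of all product-form distributions, because these require only one-dimensional sampling. He shows that the CE-optimal member is the product of the marginals of the ideal distribution, and he tests the method on the completion time of a flow line. He also asks when the CE and variance-minimization problems have asymptotically the same solution.

One-dimensional sampling does not require independence. We may draw the variables one at a time and let each depend on $k$ of its predecessors, and the CE problem for a given dependence structure still has an explicit solution. We may also mix $M$ such distributions. In this paper we determine how large $k$ must be for the flow line with $n$ jobs, $n$ stations, i.i.d. service times and deadline $xn$.

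Our contributions are the following.

(i) For an arbitrary service-time distribution, $x$ less than twice the largest possible service time, and $r:=n/(1+\log M)\to\infty$, we prove a lower bound on the variance. If $k=o(\log^2r)$, no choice of ordering, dependence structure, conditional distributions or mixture weights improves the exponential rate of crude Monte Carlo (Proposition 1).

(ii) Under the same assumptions, this order is exact. If $k/\log^2r\to\infty$, then independent blocks of at most $k$ variables in each component suffice for subexponential relative variance (Proposition 2).

(iii) For mean-one exponential service times, $x>4$ and $M=1$, the optimal cross entropy makes the same transition at $k$ of order $(\log n)^{3/2}$ (Propositions 3 and 4). Between the two thresholds, a CE-optimal distribution gives a consistent estimate from $e^{\varepsilon n}$ samples for every $\varepsilon>0$. Yet no member of the class has a better variance exponent than crude Monte Carlo (Corollary 1).

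These results concern what the classes contain. We do not analyze the cost of computing or learning the efficient distributions.

### 1.1. Literature Review

The closest positive results concern simpler events. Botev et al. (2016) prove that the product of marginals is logarithmically efficient for sums of a fixed number of i.i.d. light-tailed, Weibull or Pareto variables. Chan et al. (2011) find that CE and variance minimization agree asymptotically in several examples. Approximation by tree-dependent distributions goes back to Chow and Liu (1968). Beh and Morio (2026) recently proposed a CE method that mixes a nonparametric tree distribution with a product distribution. Their family has $k=1$ and $M=2$, so Proposition 1 applies to it.

On the negative side, Glasserman and Wang (1997) show that a natural change of measure can fail when an event can occur in several ways. Bassamboo et al. (2007) prove inefficiency of state-independent IS in heavy-tailed problems. It is also known that the variance of a given estimator can greatly overstate its sample-size requirement (Chatterjee and Diaconis 2018, Bai et al. 2021, Li et al. 2026). We know of no earlier work that determines the order of dependence needed for efficiency, or that shows this order to differ between the two criteria.

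Several of our tools are borrowed. Bounding a second moment through an adversarial change of measure underlies the approach of Dupuis and Wang (2004). Our adversary hides a path in noise, as in the detection problems of Arias-Castro et al. (2008). Lemma 1 uses defensive mixtures (Hesterberg 1995), and Lemma 2 uses an entropy argument of Han–Shearer type (see Madiman and Tetali 2010).

Basu and Ganguly (2019) showed that, for exponential service times conditioned on a large delay, the longest path has transversal fluctuation exponent $1/2$. Section 4.1 uses their tail asymptotics and follows their idea of bounding the weight of paths through prescribed sites.

## 2. IS Distributions with Limited Dependence

### 2.1. The Model and the Two Criteria

Call the elements of $\{1,\ldots,n\}^2$ *sites*. Under $P$, the service times $Y_v$ are i.i.d. with distribution $F$ on $[0,\infty)$. A *path* is a sequence of sites with steps $(1,0)$ or $(0,1)$, and its *weight* is the sum of its service times. The completion time $L_n$ of the flow line is the largest weight of a path from $(1,1)$ to $(n,n)$. We wish to estimate

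$$\alpha:=P(A),\qquad A:=\{L_n\ge xn\}.$$

Let $y_{\max}\le\infty$ be the right endpoint of the support of $F$. We assume the following throughout.

**Assumption A:** $F$ and $x$ are fixed, and $0<x<2y_{\max}$.

Placing two squares along the diagonal gives
$$P(L_{m+m'}\ge z+z')\ge P(L_m\ge z)P(L_{m'}\ge z').$$
By Fekete's lemma, $I(t):=-\lim_m m^{-1}\log P(L_m\ge tm)$ exists and is finite for $t<2y_{\max}$. On that range $I$ is nondecreasing and midpoint convex, hence continuous. The case of interest is $I(x)>0$.

We identify an IS distribution with its density $w$ with respect to $P$, so that one sample yields the estimate $1_A/w$. Let $P^*:=P(\,\cdot\mid A)$, with expectation $\mathbb E^*$, and define

$$\mathcal D(w):=\mathbb E^*\Big[\log\frac1{\alpha w}\Big],\qquad \mathcal V(w):=\log\mathbb E^*\Big[\frac1{\alpha w}\Big].$$

Here $\mathcal D$ is the objective of the CE method, and $e^{\mathcal V}-1$ is the relative variance of one sample. Jensen's inequality gives $0\le\mathcal D\le\mathcal V$. For crude Monte Carlo ($w\equiv1$), both quantities equal $\log(1/\alpha)=nI(x)+o(n)$. When $I(x)>0$, logarithmic efficiency means $\mathcal V=o(n)$.

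### 2.2. The Classes

Let $\mathcal N_k$ consist of the densities

$$w(y)=\prod_v w_v(y_v\mid y_{S_v}),\qquad \int w_v(y\mid z)\,F(dy)=1.$$

The sites may be ordered in any fixed way, and $S_v$ is any fixed set of at most $k$ sites preceding $v$. These are the Bayesian networks with at most $k$ *parents* per site. The parents need not be close to $v$.

Let $\mathcal B_k\subset\mathcal N_k$ consist of the *block products*, under which the sites split into independent blocks of size at most $k$. The product-form class is $\mathcal N_0=\mathcal B_1$. For a fixed partition, Gibbs' inequality shows that $\mathcal D$ is minimized by the product of the $P^*$-marginals of the blocks. This is the vector version of Proposition 1 of Homem-de-Mello (2007).

We write $\mathcal N_{k,M}$ and $\mathcal B_{k,M}$ for mixtures of at most $M$ members of these classes. Different components may have different orderings, parents and blocks. Both $k$ and $M$ may depend on $n$. The letters $c$ and $C$ denote positive constants independent of $n$, $k$, $M$ and $w$.

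### 2.3. A Block-Product Construction

Both upper bounds come from one construction. A *segment* of a path is a set of consecutive sites on it.

**Lemma 1** *Let $\mathcal T$ be a family of disjoint sets of sites, called tiles, each of size at most $k$. Let $0<\eta\le1/2$ and $t\ge1$. There is $w\in\mathcal B_k$ for which the following holds almost surely. Suppose a path from $(1,1)$ to $(n,n)$ contains a collection of at most $t$ segments, each inside a different tile, with total weight at least $z\in[0,xn]$. Then*

$$\log w\ge-\log P(L_n\ge z-t)-2\eta|\mathcal T|-t\log\frac{k^2}{\eta}-2t\log\Big(2+\frac{xn}t\Big).\tag{1}$$

**Proof.** For a tile $\tau$, sites $u,u'\in\tau$ and an integer $j\ge0$, let $E=E(\tau,u,u',j)$ be the event that some path from $u$ to $u'$ inside $\tau$ has weight at least $j$. Put $\psi_E=1_E/P(E)$ if $P(E)>0$, and $\psi_E=1$ otherwise. Define

$$w_\tau:=1-\eta+\frac{\eta}{|\tau|^2}\sum_{u,u'\in\tau}\sum_{j\ge0}\frac{\psi_{E(\tau,u,u',j)}}{(j+1)(j+2)},\qquad w:=\prod_{\tau\in\mathcal T}w_\tau .$$

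Each $w_\tau$ is a density and is at least $1-\eta\ge e^{-2\eta}$. Almost surely, none of the countably many events $E$ with $P(E)=0$ occurs.

Given $t'\le t$ segments as in the statement, choose integers $j_i\ge0$, no larger than their respective weights, with $z-t\le\sum_ij_i\le z$. Let $E_i$ be the event determined by the tile and endpoints of the $i$th segment and by $j_i$. It occurs, so the factor of that tile is at least $\eta k^{-2}(j_i+2)^{-2}/P(E_i)$.

The events $E_i$ are independent. Paths realizing them can be joined into one path, so $\prod_iP(E_i)\le P(L_n\ge z-t)$. Finally, $\prod_i(j_i+2)\le(2+xn/t)^t$, by the arithmetic–geometric mean inequality and because the right side increases in $t$. ■

## 3. Variance Minimization

In this section $F$ is arbitrary, and we assume

$$r:=\frac n{1+\log M}\to\infty .$$

### 3.1. The Lower Bound

We shall construct a distribution $Q$ under which $A$ is likely, but under which a few service times say almost nothing about any other one.

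For a site $v$ and a set $S\not\ni v$, let $h_{v,S}(y\mid z)$ be the conditional density under $Q$, with respect to $F$, of $Y_v$ given $Y_S=z$. Put

$$\chi(v,S):=\mathbb E_Q\int\big(h_{v,S}(y\mid Y_S)-1\big)^2F(dy).$$

The next lemma bounds the gain of a Bayesian network in terms of $\chi$. It allows conditioning on an event, which is how we handle mixtures.

**Lemma 2** *Suppose that $Q$ is equivalent to $P$, and that under $Q$ the sites split into independent cells of size at most $R^2$. If $w\in\mathcal N_k$ and $Q(G)>0$, then*

$$\mathbb E_Q[\log w\mid G]\le\sum_v\chi(v,S_v)+2(k+1)R^2\log\frac1{Q(G)} .$$

**Proof.** Let $Q'=Q(\,\cdot\mid G)$. For a cell $B$ and a collection $\mathcal C$ of other cells, take the Kullback–Leibler divergence of the $Q'$-law of $Y_B$ given $Y_{\mathcal C}$ from the marginal $Q_B$. Let $H(B\mid\mathcal C)$ be its $Q'$-expectation. By convexity, $H(B\mid\mathcal C)$ is nondecreasing in $\mathcal C$. By the chain rule, for every ordering of the cells,

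$$\sum_BH(B\mid\text{cells preceding }B)=\log\frac1{Q(G)}.\tag{2}$$

Let $v\in B$, and let $\mathcal C_v$ consist of the other cells that meet $S_v$. Fix the service times on $\mathcal C_v$. Since cells are independent under $Q$, the function $h_{v,S_v}$ involves only coordinates in $B$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{Q_B}\sqrt{w_v}=\mathbb E_{Q_B}\int h_{v,S_v}\sqrt{w_v}\,dF\le\big(1+\chi(v,S_v)\big)^{1/2}.$$

Apply the entropy inequality $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|Q_B)+\log\mathbb E_{Q_B}e^\phi$, with $\phi=\frac12\log w_v$ and $\nu$ the conditional $Q'$-law of $Y_B$. Averaging over the fixed service times gives

$$\mathbb E_{Q'}\log w_v\le\chi(v,S_v)+2H(B\mid\mathcal C_v).$$

In a uniformly random ordering of the cells, all of $\mathcal C_v$ precedes $B$ with probability at least $1/(k+1)$. Thus $H(B\mid\mathcal C_v)$ is at most $k+1$ times the average over orderings of the term of $B$ in (2). Summing over $v$ proves the lemma. ■

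We shall use the following observation twice. If $\pi=\Pr(E\mid Z)$ and $\Pr(E\cap G\mid Z)\le\varepsilon$, then $\pi^2\le\varepsilon\pi+\Pr(E\setminus G\mid Z)$. Hence

$$\mathbb E\,\pi^2\le\varepsilon\Pr(E)+\Pr(E\setminus G).\tag{3}$$

**Lemma 3** *Fix $s\in(0,1/4)$ such that $x':=x(1+2s)/(1-3s)<2y_{\max}$, and let $k=o(\log^2r)$. There are distributions $Q$ as in Lemma 2, with $R=O(r^{1/3})$, such that:*

*(a) $dQ/dP\le e^{n(I(x')+s)}$;*

*(b) $Q(A)\to1$;*

*(c) $\sum_v\chi(v,S_v)=o(n)$, uniformly over all sets $S_v\not\ni v$ of size at most $k$.*

**Proof.** Constants may depend on $s$. Fix $b$ with
$$\beta:=P(L_b\ge x'b)\ge e^{-b(I(x')+s)}.$$
To *load* a $b\times b$ box is to give its service times the density $s+(1-s)1_{\{L_b\ge x'b\}}/\beta$. This density lies between $s$ and $1/\beta$. All its marginal and conditional densities are therefore at most $K:=1/(s\beta)$.

Let $m=\lfloor r^{1/3}\rfloor$ and $R=b\lceil(1+2s)m\rceil$. Place $\lfloor n/R\rfloor$ disjoint $R\times R$ squares along the diagonal. Divide each into $b\times b$ boxes, indexed by column and row. Independently for each square, draw independent uniform variables $U\in[0,sm]$ and $U'\in[0,s]$, and load the boxes on the random line

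$$\big(i,\ i+\lfloor U+U'i\rfloor\big),\qquad i=1,\ldots,m .$$

Given the lines, the loaded boxes and all remaining sites are independent, and the remaining sites have distribution $F$. Let $Q$ be the resulting law. Its cells are the squares and the single sites outside them.

At most $n/b$ boxes are loaded, which gives (a).

The number of loaded boxes is $(1+o(1))n/[b(1+2s)]$. They increase strictly in both coordinates, so one path can cross them all from corner to corner. Each has completion time at least $x'b$ with probability at least $1-s$. With probability tending to one, a fraction of at least $1-2s$ of them do. Since $(1-2s)x'/(1+2s)>x$, this proves (b).

For (c), note that $\chi(v,S_v)=0$ outside the squares. Fix a square. By independence we may assume that its sites have all their parents inside it. Any given box is loaded with probability at most $1/(sm)$. The map $(U,U')\mapsto(U+U'i,\,U+U'i')$ has Jacobian $|i-i'|$. Hence two given boxes in columns $i\ne i'$ are both loaded with probability at most

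$$\frac1{s^2m\,|i-i'|}.\tag{4}$$

Let $E_v$ be the event that the box of $v$ is loaded, and let $\pi_v=Q(E_v\mid Y_{S_v})$. Then $h_{v,S_v}=1-\pi_v+\pi_vh'$ for a density $h'\le K$. Consequently $\chi(v,S_v)\le K\,\mathbb E_Q\pi_v^2$.

Let $N_v$ count the loaded boxes that meet $S_v$. Given the line, the density of $Y_{S_v}$ is at most $K^{N_v}$, and it equals one if $N_v=0$. For large $n$ we have $Q(N_v>0)\le k/(sm)\le1/2$, so the unconditional density of $Y_{S_v}$ is at least $1/2$. With $N_0=\log m/(2\log K)$, Bayes' formula gives

$$Q(E_v,\ N_v\le N_0\mid Y_{S_v})\le2K^{N_0}Q(E_v)\le\frac2{s\sqrt m}.\tag{5}$$

Let $T=\sqrt{k+1}$. At most $2T+1$ loaded boxes lie within $T$ columns of the box of $v$. Using (4) for the other boxes that meet $S_v$, we obtain

$$\mathbb E_Q[1_{E_v}N_v]\le(2T+1)Q(E_v)+\frac k{s^2mT}.$$

The square has $O(m^2)$ sites, and $\sum_vQ(E_v)=mb^2$. Therefore $\sum_v\mathbb E_Q[1_{E_v}N_v]\le Cm\sqrt{k+1}$. By (3), (5) and Markov's inequality,

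$$\sum_{v\text{ in the square}}\chi(v,S_v)\le C\sqrt m+\frac{Cm\sqrt{k+1}}{\log m}=o(m).$$

There are at most $n/m$ squares, so (c) follows. ■

**Proposition 1** *Suppose Assumption A holds, $r\to\infty$ and $k=o(\log^2r)$. Then*

$$\inf_{w\in\mathcal N_{k,M}}\mathcal V(w)=nI(x)+o(n).$$

**Proof.** Crude Monte Carlo gives the upper bound. For the lower bound, take $Q$ from Lemma 3 and any $w\in\mathcal N_{k,M}$. At each point some component of $w$ is at least $w$. Hence, for large $n$, there is a component $w'\in\mathcal N_k$ such that $G:=A\cap\{w'\ge w\}$ has $Q(G)\ge1/(2M)$. By Lemma 3(a) and Jensen's inequality,

$$\alpha^2e^{\mathcal V(w)}=\mathbb E\frac{1_A}w\ge e^{-n(I(x')+s)}\,\mathbb E_Q\frac{1_G}{w'}\ge\frac{e^{-n(I(x')+s)}}{2M}\exp\big(-\mathbb E_Q[\log w'\mid G]\big).$$

Since $\log(2M)\le n/r$, Lemmas 2 and 3 give

$$\mathbb E_Q[\log w'\mid G]\le o(n)+C(k+1)r^{2/3}\,\frac nr=o(n).$$

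Thus $\mathcal V(w)\ge n\,(2I(x)-I(x')-s)-o(n)$, uniformly in $w$. Now let $s\downarrow0$ and use the continuity of $I$. ■

### 3.2. A Matching Upper Bound

**Proposition 2** *Suppose Assumption A holds, $r\to\infty$ and $k/\log^2r\to\infty$. Then*

$$\inf_{w\in\mathcal B_{k,M}}\mathcal V(w)=o(n).$$

**Proof.** Let $\ell=\lfloor\sqrt{\min(k,r)}\rfloor$, so that $\ell/\log r\to\infty$. Let $R\in[4r,5r]$ be a multiple of $\ell$. Divide the grid into $R\times R$ squares and these into $\ell\times\ell$ tiles, truncating at the boundary.

Every path from $(1,1)$ to $(n,n)$ lies in a *corridor*, that is, an up-right sequence of $2\lceil n/R\rceil-1$ squares. If $M=1$, then $R\ge n$ and there is one corridor. If $M\ge2$, there are at most $4^{n/R}\le4^{(1+\log M)/4}\le M$ corridors. A corridor contains at most $7nR/\ell^2$ tiles. A path meets at most $t:=3n/\ell$ tiles, each in one segment.

Apply Lemma 1 to the tiles of each corridor, with size bound $\ell^2$ and $\eta=1/R$. Let $w$ be the uniform mixture of the resulting densities. On $A$, use (1) with $z=xn$ for a corridor containing a longest path. This gives

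$$\log w\ge-\log P(L_n\ge xn-t)-\log M-\frac{14n}{\ell^2}-t\log(\ell^4R)-2t\log(2+x\ell/3).$$

The first term is $nI(x)+o(n)$ by the continuity of $I$, and the others are $o(n)$. Hence $1/(\alpha w)\le e^{o(n)}$ almost surely on $A$, with a deterministic bound. ■

## 4. Cross-Entropy Minimization

The distribution $Q$ of Lemma 3 gives the path a small random slope. Such slopes have a small exponential cost, so they can affect the variance. The cross entropy is instead an average under $P^*$, where the path moves sideways by order at most $\sqrt\ell$ in $\ell$ steps. This difference lowers the threshold.

In this section $F$ is exponential with mean one, $x>4$ and $M=1$. Let $\Gamma$ be the almost surely unique longest path, and put

$$\theta=\sqrt{1-4/x},\qquad\lambda=\log\frac{1+\theta}{1-\theta}.$$

### 4.1. Estimates for the Longest Path

Let $L(m,m')$ be the completion time of an $m\times m'$ grid. We use three known results.

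First, $I(x)=\theta x-2\lambda>0$, so that $I'(x)=\theta$ (Seppäläinen 1998, Johansson 2000). Basu and Ganguly (2019, Theorem 1.3) prove that $\log P(L_n\ge tn)=-nI(t)-\log n+O(1)$, uniformly for $t$ in compact subsets of $(4,\infty)$. Consequently,

$$\alpha\ge\frac cn\,e^{2\lambda n-\theta xn},\qquad P(L_n\ge xn+\mu)\ge c\,\alpha e^{-\theta\mu}\quad(0\le\mu\le\sqrt n).\tag{6}$$

Second, let $\Phi(u)=-zu+m\log u-m'\log(1-u)$. An identity of Rains gives

$$P(L(m,m')\ge z)\le e^{\Phi(u_+)-\Phi(u_-)},\qquad0<u_-<u_+<1;\tag{7}$$

see Emrah et al. (2020, Proposition 2.1 and Lemma 3.2).

Third, for $m\ge m'$, the variable $L(m,m')$ has the law of the largest eigenvalue of $X^*X$, where $X$ is an $m\times m'$ standard complex Gaussian matrix (Johansson 2000, Proposition 1.4). The mean density of eigenvalues at $y$ is the diagonal of the correlation kernel in Baik et al. (2005, Proposition 2.1), namely

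$$\frac1{(2\pi i)^2}\oint\!\!\oint e^{-y(\zeta-\xi)}\Big(\frac\zeta\xi\Big)^m\Big(\frac{1-\xi}{1-\zeta}\Big)^{m'}\frac{d\xi\,d\zeta}{\xi-\zeta}.\tag{8}$$

Here $\xi$ encircles $0$, $\zeta$ encircles $1$, and the first contour lies strictly to the left of the second.

**Lemma 4** *Let $m,m'\ge1$ and $z\in\mathbb R$. Put $N=m+m'$, $d=m-m'$, $\Delta=z-xN/2$ and $J=\min(\Delta^2/N,|\Delta|)+d^2/N$. Then, with constants depending only on $x$,*

$$P(L(m,m')\ge z)\le CN^{-1}e^{\lambda N-\theta z-c_0J}.$$

**Proof.** By symmetry assume $m\ge m'$. Take $u_\pm=(1\pm\theta)/2+\beta_\pm$ with $\beta_\pm$ small. Taylor's formula gives

$$\Phi(u_+)-\Phi(u_-)=\lambda N-\theta z-(\beta_+-\beta_-)\Delta-(\beta_++\beta_-)\frac{\theta xd}2+O\big(N(\beta_+^2+\beta_-^2)\big).$$

Choose $\beta_+-\beta_-=\varepsilon\,\mathrm{sgn}(\Delta)\min(|\Delta|/N,1)$ and $\beta_++\beta_-=\varepsilon d/N$. For a small fixed $\varepsilon$, the right side is at most $\lambda N-\theta z-2c_0J$, for some $c_0>0$. Thus (7) proves the lemma when $J\ge\delta N$, for any fixed $\delta>0$.

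Suppose $J<\delta N$. The probability is at most the expected number of eigenvalues above $z$. Integrating (8), we bound this number by

$$\oint\!\!\oint\frac{|e^{\Phi(\zeta)-\Phi(\xi)}|}{|\zeta-\xi|^2}\,|d\xi|\,|d\zeta| .$$

Use the circles $\xi=u_-e^{i\phi}$ and $\zeta=1-(1-u_+)e^{i\phi'}$, on which $|\zeta-\xi|\ge\theta/2$. From $\log(1+y)\le y$ we get

$$\begin{aligned}
\log\big|e^{\Phi(u_-)-\Phi(\xi)}\big|&\le-u_-(1-\cos\phi)\big[z-m'/(1-u_-)^2\big],\\
\log\big|e^{\Phi(\zeta)-\Phi(u_+)}\big|&\le-(1-u_+)(1-\cos\phi')\big[z-m/u_+^2\big].
\end{aligned}$$

When $\Delta=d=0$, both brackets equal $2N[(1-\theta^2)^{-1}-(1+\theta)^{-2}]>0$. By continuity, both are at least $cN$ if $\delta$ is small. Each angular integral is then at most $CN^{-1/2}$, which supplies the factor $N^{-1}$. ■

Put $q(N,d)=N^{-1/2}e^{-c_0d^2/N}$. Lemma 4 and its integral against $\theta e^{\theta z}\,dz$ give

$$P(L(m,m')\ge z)\le\frac C{\sqrt N}\,q(N,d)e^{\lambda N-\theta z},\qquad\mathbb Ee^{\theta L(m,m')}\le Cq(N,d)e^{\lambda N}.\tag{9}$$

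A site $v=(v_1,v_2)$ has *level* $|v|=v_1+v_2$, *offset* $d(v)=v_1-v_2$ and *depth* $\rho(v)=\min(|v|,2n+2-|v|)$. For $u\le v$ coordinatewise, write $q_{uv}=q(|v|-|u|+2,\,d(v)-d(u))$. With $\mathbf 1=(1,1)$ and $\mathbf n=(n,n)$, define

$$p(v)=\sqrt n\,q_{\mathbf 1v}\,q_{v\mathbf n},\qquad p(u,v)=p(v,u)=\sqrt n\,q_{\mathbf 1u}\,q_{uv}\,q_{v\mathbf n}.$$

Set $p(u,v)=0$ for incomparable sites.

**Lemma 5** *Let $U$ consist of one site or two comparable sites. Let $L^U$ be the largest weight of a path from $\mathbf 1$ to $\mathbf n$ through all of $U$. For every $\phi\ge0$ and every real $\mu$,*

$$\mathbb E\big[\phi(Y_U);\,L^U\ge xn+\mu\big]\le C\alpha e^{-\theta\mu}p(U)\;\mathbb E\big[\phi(Y_U)e^{\theta\sum_{u\in U}Y_u}\big].$$

**Proof.** The variable $L^U-\sum_{u\in U}Y_u$ is independent of $Y_U$. It is a sum of two or three independent terms, each stochastically dominated by the completion time of the corresponding rectangle. The values of $N$ for these rectangles add up to $2n+2|U|$, so one of them is at least $2n/3$.

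Condition on everything except that term and apply the first bound in (9). Then apply the second bound to the remaining terms, and use (6). ■

Since $\theta<1$, Lemma 5 implies

$$\mathbb E^*\big[e^{(1-\theta)Y_v/2};\,v\in\Gamma\big]\le Cp(v),\qquad\mathbb E^*\big[1+Y_u;\,u,v\in\Gamma\big]\le Cp(u,v).\tag{10}$$

One of the two rectangles in $p(v)$ has $N\ge n$, and $\sum_dq(N,d)\le C$. Hence

$$p(v)\le C\rho(v)^{-1/2},\qquad\sum_{|v|=i}p(v)\le C\quad\text{for every level }i.\tag{11}$$

Let $\tilde p(v)$ be $p(v)$ with $c_0$ replaced by $c_0/2$. It also satisfies (11). Moreover,

$$p(u,v)\le CT^{-1/2}\tilde p(v)\quad\text{if }\rho(u)>T\text{ and }\big||u|-|v|\big|>T.\tag{12}$$

To see this, note that $u$ splits one rectangle of $p(v)$, with parameters $(N,d)$, into two with $N_1,N_2>T$, $N_1+N_2=N+2$ and $d_1+d_2=d$. Then $N_1N_2\ge TN/2$ and $d_1^2/N_1+d_2^2/N_2\ge d^2/(2N)$.

### 4.2. The Lower Bound

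**Proposition 3** *Suppose service times are exponential with mean one, $x>4$ and $k=o((\log n)^{3/2})$. Then*

$$\inf_{w\in\mathcal N_k}\mathcal D(w)=nI(x)+o(n).$$

**Proof.** We have $\mathcal D(w)=\log(1/\alpha)-\mathbb E^*\log w$, and $w\equiv1$ is allowed. It therefore suffices to prove $\mathbb E^*\log w\le o(n)$, uniformly over $\mathcal N_k$. We may assume $k\ge1$. Put $T=k^{2/3}=o(\log n)$, and define

$$W_v=\sum_{u\in S_v\cap\Gamma}Y_u,\qquad\pi_v=P^*(v\in\Gamma\mid Y_{S_v}).$$

*Step 1: The parents carry little of the path's weight.* Separating depths at most $T$ from the others in (11) gives

$$\sum_{u\in S_v}p(u)\le C(T+kT^{-1/2})\le CT.\tag{13}$$

We also claim that

$$\sum_v\mathbb E^*[W_v;\,v\in\Gamma]\le CnT.\tag{14}$$

The left side is the sum of $\mathbb E^*[Y_u;\,u,v\in\Gamma]$ over pairs with $u\in S_v$. The path $\Gamma$ has one site on each level. By (10) and (11), pairs whose levels differ by at most $T$ contribute at most $(2T+1)C\sum_up(u)\le CnT$. Pairs with $\rho(u)\le T$ contribute at most $2nC\sum_{\rho(u)\le T}p(u)\le CnT$. By (10) and (12), the remaining pairs contribute at most $CkT^{-1/2}\sum_v\tilde p(v)\le CnT$.

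*Step 2: The parents do not locate the path.* Let $\mu=(\log n)/(16\theta)$. By Markov's inequality, Lemma 5 and (13),

$$P(L_n\ge xn+\mu,\ W_v>\mu)\le C\alpha e^{-\theta\mu}\,T/\mu=o(\alpha e^{-\theta\mu}).$$

By (6), the event $\{L_n\ge xn+\mu,\ W_v\le\mu\}$ therefore has probability at least $c\alpha e^{-\theta\mu}$. It implies that $A$ still holds after $Y_{S_v}$ is set to zero. The latter event is independent of $Y_{S_v}$ and is contained in $A$. Hence

$$P(A\mid Y_{S_v})\ge c\alpha e^{-\theta\mu}.$$

On $A\cap\{v\in\Gamma,\ W_v\le\mu\}$, we have $L^{\{v\}}\ge xn-\mu$ even after $Y_{S_v}$ is set to zero. That event is also independent of $Y_{S_v}$, and by Lemma 5 its probability is at most $C\alpha e^{\theta\mu}p(v)$. Dividing the two bounds and using (11), we get

$$P^*(v\in\Gamma,\ W_v\le\mu\mid Y_{S_v})\le Cn^{1/8}p(v)\le Cn^{-1/8}\qquad\text{if }\rho(v)\ge\sqrt n .$$

For these sites apply (3), Markov's inequality and (14). For the other sites use $\mathbb E^*\pi_v^2\le P^*(v\in\Gamma)$. The result is

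$$\sum_v\mathbb E^*\pi_v^2\le Cn^{7/8}+CnT/\mu+C\sqrt n=o(n).\tag{15}$$

*Step 3: The gain in cross entropy is small.* Fix $v$ and a value $z$ of $Y_{S_v}$, and define

$$h(y)=\frac{P(A\mid Y_v=y,\,Y_{S_v}=z)}{P(A\mid Y_{S_v}=z)},\qquad h_1(y)=\frac{P(A,\,v\in\Gamma\mid Y_v=y,\,Y_{S_v}=z)}{P(A\mid Y_{S_v}=z)}.$$

Thus $h$ is the conditional density of $Y_v$ under $P^*$, with respect to $F$. Let $A_0$ be the event that $A$ holds after $Y_v$ is set to zero. It does not depend on $Y_v$, and $A\cap\{v\notin\Gamma\}\subset A_0\subset A$. It follows that

$$1-\pi_v\le h\le1+h_1 .$$

Also, $h_1$ is nondecreasing and $\int h_1\,dF=\pi_v$, so $h_1(y)\le\pi_ve^y$.

By Gibbs' inequality, $\int h\log w_v\,dF\le\int(h\log h-h+1)\,dF$. The last integrand is at most $(1-h)^2$ when $h\le1$, and at most $(h-1)\log h$ when $h\ge1$. Averaging over $z$ gives

$$\mathbb E^*\log w_v\le\mathbb E^*\pi_v^2+\mathbb E^*\big[\log(1+\pi_ve^{Y_v});\,v\in\Gamma\big].$$

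Let $\gamma=(1-\theta)/4$, and use $\log(1+y)\le y^\gamma/\gamma$. By Hölder's inequality, the sum over $v$ of the last term is at most

$$\frac1\gamma\Big(\sum_v\mathbb E^*[\pi_v;\,v\in\Gamma]\Big)^{\gamma}\Big(\sum_v\mathbb E^*\big[e^{\gamma Y_v/(1-\gamma)};\,v\in\Gamma\big]\Big)^{1-\gamma}.$$

The first sum equals $\sum_v\mathbb E^*\pi_v^2$, which is $o(n)$ by (15). The second is $O(n)$ by (10) and (11). Hence $\mathbb E^*\log w\le o(n)$. ■

### 4.3. A Matching Upper Bound

We now replace the square tiles of Proposition 2 by thin ones.

**Proposition 4** *Suppose service times are exponential with mean one, $x>4$ and $k/(\log n)^{3/2}\to\infty$. Then*

$$\inf_{w\in\mathcal B_k}\mathcal D(w)=o(n).$$

**Proof.** Put $\ell=\lceil\kappa\log n\rceil$ and $b=\lceil\kappa\sqrt\ell\rceil$, where $\kappa\to\infty$ so slowly that $\kappa\le\log n$ and $\ell b\le k$. Group the levels into at most $t:=3n/\ell$ *bands* of at most $\ell$ consecutive levels. Given a shift $j\in\{0,\ldots,b-1\}$, divide each band into tiles according to the value of $\lfloor(d(v)+j)/b\rfloor$. There are at most $4nt$ tiles, each of size at most $\ell b$. Call a band *cut* if $\Gamma$ meets more than one of its tiles.

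Let $d_i$ be the offset of $\Gamma$ at level $i$. For $i<i'$ in one band, (10) gives

$$\mathbb E^*(d_{i'}-d_i)^4\le C\sum_{|u|=i,\ |v|=i'}p(u,v)\,(d(v)-d(u))^4\le C(i'-i)^2 .$$

For the last inequality, one outer rectangle has $N\ge n/2$, and its factor cancels $\sqrt n$. The offsets of the other two rectangles determine $(u,v)$. We sum over them using $\sum_dq(N,d)\le C$ and $\sum_dd^4q(N,d)\le CN^2$.

A band contains at most $\ell2^{-g}$ dyadic intervals of length $2^g$, counted from its first level. The largest absolute increment of $d_i$ over these intervals has expectation at most $C(\ell2^g)^{1/4}$. Summing over $2^g\le\ell$ shows that the range of $d_i$ in the band has expectation at most $C\sqrt\ell$.

For a uniformly random shift, a band is cut with probability at most its range divided by $b$. We can therefore fix a shift for which the expected number of sites of $\Gamma$ in cut bands is at most $Cn/\kappa$. Let $X$ be the total weight of these sites. By (10) and (11), $\mathbb E^*\sum_{v\in\Gamma}Y_v^2\le Cn$. The Cauchy–Schwarz inequality then gives $\mathbb E^*X\le Cn/\sqrt\kappa$.

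Take $w$ from Lemma 1, with size bound $\ell b$ and $\eta=1/n$. On $A$, apply (1) to the segments of $\Gamma$ in the uncut bands, with $z=\max(xn-X,0)$. Lemma 4 gives

$$-\log P(L_n\ge z-t)\ge\theta(z-t)-2\lambda n-C\ge nI(x)-\theta X-\theta t-C .$$

The other terms in (1) are $O(t\log n)=O(n/\kappa)$. Thus $\mathbb E^*\log w\ge nI(x)-o(n)$, and so $\mathcal D(w)=o(n)$. ■

### 4.4. Relating the Two Criteria

**Corollary 1** *Suppose service times are exponential with mean one and $x>4$. Let $k/(\log n)^{3/2}\to\infty$ and $k=o(\log^2n)$, and fix $\varepsilon\in(0,1)$.*

*(a) There are partitions into blocks of size at most $k$ whose CE-optimal block products $\bar w$ satisfy $\mathcal D(\bar w)=o(n)$. The estimate $\widehat\alpha$ from $\lceil e^{\varepsilon n}\rceil$ independent samples of $\bar w$ satisfies $\widehat\alpha/\alpha\to1$ in probability.*

*(b) Every mixture of at most $\exp(n^{1-\varepsilon})$ members of $\mathcal N_k$ has relative variance at least $\alpha^{-1+o(1)}$ per sample.*

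**Proof.** Part (b) follows from Proposition 1, since $\log r$ is of order $\log n$. The first claim in (a) follows from Proposition 4 and the optimality of $\bar w$ for its partition.

For the second claim we use a truncation, as in Chatterjee and Diaconis (2018). Let $Z=-\log(\alpha\bar w)$. Since $\mathbb E^*e^{-Z}\le1$, we have $\mathbb E^*Z^+\le\mathcal D(\bar w)+1=o(n)$. Hence $P^*(Z>\varepsilon n/2)\to0$.

The ratio $\widehat\alpha/\alpha$ is a sample average of $1_Ae^Z$. The part with $Z>\varepsilon n/2$ has mean $P^*(Z>\varepsilon n/2)\to0$. The remaining part has mean tending to one and variance at most $e^{-\varepsilon n/2}$. ■

## 5. Concluding Remarks

On large square flow lines with i.i.d. service times, an exponential reduction in variance requires each variable to be allowed a growing number of parents. Under Assumption A, no fixed $k$ achieves such a reduction, even with $e^{o(n)}$ mixture components. Independent blocks attain the same threshold order as general Bayesian networks. For exponential service times, the two criteria have different thresholds, and between them their optimal values lie at opposite ends of the possible exponential range.

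Some questions remain. We have not determined the optimal exponents when $k$ is a constant multiple of either threshold. Proposition 3 bounds the value of the CE problem; turning it into a sample-size lower bound would also require concentration of the log-likelihood ratio. It would be useful to extend Section 4 to other service-time distributions and to mixtures, and to determine the cost of learning the efficient block products adaptively.
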